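\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\def\D{{\mathcal{D}}}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\U{{\mathcal{U}}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\gph}{gph}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\title{Existence and Optimality for Variational Problems with Integral Constraints in Banach Spaces: A Proof without Convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sagara's theorems on nonconvex variational problems with Bochner or Gelfand integral constraints: on a saturated measure space, solutions exist and are characterized by a maximum principle, and the existence assertion in turn forces saturation. The main step is a cut-and-paste argument for scalar functions. It replaces relaxed controls, the transfer from Loeb spaces, and the weak compactness theorems for vector-valued functions, and it covers both integrals at once. We also show that the maximum principle for Bochner integrals needs only nonatomicity.
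\end{abstract}

\section{Introduction}
The allocation problem of Aumann and Perles \cite{ap65} has the following counterpart when there are infinitely many commodities:
\begin{equation}
\label{P}
\begin{aligned}
& \inf_{u}\int_T\varphi(t,u(t))d\mu \\
& \text{s.t. $\int_T\Phi(t,u(t))d\mu\in C$ and $u(t)\in U(t)$ a.e.\ $t\in T$.}
\end{aligned}
\tag{$\mathrm{P}$}
\end{equation}
Here $\Phi$ takes values in a separable Banach space or in the dual of one, and no convexity is asked of $\varphi$, $\Phi$, or $U$. The main result of Sagara \cite{sa19} consists of three assertions. On a saturated measure space, optimality in \eqref{P} is equivalent to a maximum principle under an interiority condition, and solutions exist under a compactness condition; on other nonatomic spaces, existence can fail. These are Theorems 3.2 and 3.3 of \cite{sa19} for Bochner integrals, and Theorems 3.6 and 3.7 for Gelfand integrals.

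The difficult ingredient, which \cite{sa19} takes from the literature, is the weak compactness of the integral of a nonconvex multifunction $\Gamma$ over a saturated space. It is due to Podczeck \cite{po08} and to Sun and Yannelis \cite{sy08}; the latter transfer it from the theory on Loeb spaces in \cite{su97}. In the form used in \cite{sa19} it has two parts: the identity $\int\Gamma d\mu=\int\overline{\mathrm{co}}\,\Gamma d\mu$, and a compactness theorem for convex-valued multifunctions, for which see \cite{ckr11,drs93}. Another route to existence, followed in \cite{ks14,sa17}, is to minimize over Young measures and then to apply a purification theorem. For the necessity of saturation, \cite{sa19} refers to \cite{sa17}.

Our aim is to prove all three assertions from textbook facts: the Hahn--Banach, Alaoglu, Tychonoff, and Krein--Milman theorems, and measurable selection. Two observations make this possible. The first is that, in the weak closure of a decomposable set, weak convergence to an extreme point of a level set of the integral is automatically strong (Lemma \ref{cpt}). The proof takes a few lines and forms no convex hull. It yields compactness of the attainable set with respect to any countable family of functionals. The second is that weak compactness then follows at once, because a compact Hausdorff topology has no strictly finer compact topology. Necessity of saturation comes from an explicit problem with three actions. For the maximum principle we keep the classical scheme of convexity and separation, arranged so that a single interior point gives both the multiplier and its normalization.

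One hypothesis has to be made explicit. In \cite{sa19} the control space is only said to be separable and metrizable, while the proofs apply measurable selection theorems that need more. We state the selection property being used; it holds, for example, on every Suslin space. Without it, both the maximum principle and the existence theorem are false (Example \ref{ex}). In all other respects we keep the generality of \cite{sa19}.

\section{Preliminaries}
\subsection{Bochner and Gelfand Integrals}
Throughout, $(T,\Sigma,\mu)$ is a complete finite measure space and $E$ is a separable Banach space. The dual pair $(Z,P)$ and the topology $\tau$ on $Z$ have one of two meanings.
\begin{itemize}
\item \textit{Bochner case}: $Z=E$, $P=E^*$, and $\tau$ is the norm topology.
\item \textit{Gelfand case}: $Z=E^*$, $P=E$, and $\tau$ is the weak$^*$ topology.
\end{itemize}
In both cases $P$ is the dual of $(Z,\tau)$. Interiors and closures in $Z$ refer to $\tau$, and the word ``weak'' in $Z$ refers to $\sigma(Z,P)$. As $E$ is separable, the unit ball of $P$ contains a \textit{norming sequence} $(p_k)$, that is, one with $\|z\|=\sup_k\langle p_k,z\rangle$ for all $z\in Z$.

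We call $f:T\to Z$ \textit{measurable} if $\langle p,f\rangle$ is measurable for all $p\in P$. Then $\|f\|$ is measurable, and in the Bochner case $f$ is strongly measurable by the Pettis theorem. \textit{Integrable} means Bochner or Gelfand integrable, according to the case. We use three standard facts: a measurable $f$ with $\|f\|\in L^1(\mu)$ is integrable; the integral commutes with each $p\in P$; and $\int_{A_n}fd\mu\to\int fd\mu$ in $\tau$ if $f$ is integrable and $A_n\uparrow T$. The integral of a multifunction is the set of integrals of its integrable selectors. These conventions also apply to the pair $(\R\times Z,\R\times P)$.

\subsection{Saturation and Convexity}
The measure space is \textit{saturated} if there is no $S\in\Sigma$ of positive measure for which $L^1(S)$ is separable. Let $L=L^1(\mu)^\N$, and for $f=(f_k)\in L$ write $\int fd\mu=(\int f_kd\mu)_k\in\R^\N$. We use the Krein--Milman theorem in the following form (see \cite[Chapter 7]{ab06}): a nonempty compact subset $W$ of a Hausdorff locally convex space, convex or not, has an \textit{extreme point}, that is, a point $f\in W$ such that $f\pm g\in W$ implies $g=0$.

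\begin{lem}
\label{cvx}
Let $(T,\Sigma,\mu)$ be saturated. For all $g\in L$ and $\lambda\in[0,1]$ there is $A\in\Sigma$ with $\int_Agd\mu=\lambda\int gd\mu$.
\end{lem}

\begin{proof}
The set $\{\theta\in L^\infty(\mu)\mid 0\le\theta\le1,\ \int\theta gd\mu=\lambda\int gd\mu\}$ is weakly$^*$ compact and contains the constant $\lambda$. Let $\theta$ be an extreme point of it. If $\theta$ is not an indicator function, then $S=\{\varepsilon\le\theta\le1-\varepsilon\}$ has positive measure for some $\varepsilon>0$. The restrictions of the $g_k$ cannot span a dense subspace of the nonseparable space $L^1(S)$. So some $h\in L^\infty(\mu)$ vanishing off $S$ satisfies $0<\|h\|_\infty\le\varepsilon$ and $\int hgd\mu=0$. The functions $\theta\pm h$ contradict extremality.
\end{proof}

\begin{rem}
Neither the lemma nor its proof is new. The argument is that of Lindenstrauss \cite{li66}, carried to infinite dimensions in \cite{kr68} and to saturated spaces in \cite{gp13,ks13}.
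\end{rem}

\subsection{Saturation and Compactness}
A set $\D\subset L$ is \textit{decomposable} if $1_Af+1_{T\setminus A}g\in\D$ whenever $f,g\in\D$ and $A\in\Sigma$. The next lemma is the main step of the paper.

\begin{lem}
\label{cpt}
Let $(T,\Sigma,\mu)$ be saturated, and let $\D\subset L$ be decomposable and closed in the product of the norm topologies. Suppose that there is $\rho\in L^1(\mu)$ with $|f_k|\le\rho$ for all $f\in\D$ and $k\in\N$. Then $\{\int fd\mu\mid f\in\D\}$ is compact in $\R^\N$.
\end{lem}

\begin{proof}
Give $L$ the product of the weak topologies, and let $W$ be the closure of $\D$. The order interval $[-\rho,\rho]$ is weakly compact, being the image of the weakly$^*$ compact unit ball of $L^\infty(\mu)$ under $h\mapsto\rho h$. Hence $W$ is compact. It is also decomposable, since multiplication by an indicator function is continuous. Integration is continuous as well, so it suffices to show that every nonempty level set
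$$
W_y=\Big\{f\in W\ \Big|\ \int fd\mu=y\Big\}
$$
meets $\D$. Let $f$ be an extreme point of the compact set $W_y$, and let $(f^\alpha)$ be a net in $\D$ converging to $f$. Fix $k$ and put
$$
g^\alpha=1_{\{f^\alpha_k>f_k\}}(f^\alpha-f)\in L.
$$
Both $f+g^\alpha$ and $f^\alpha-g^\alpha$ are pasted together from $f$ and $f^\alpha$, so they belong to $W$. Therefore every cluster point $g$ of $(g^\alpha)$ satisfies $f\pm g\in W$. By Lemma \ref{cvx} with $\lambda=1/2$, there is a measurable $s:T\to\{-1,1\}$ with $\int sgd\mu=0$. Decomposability now gives $f\pm sg\in W_y$, and so $g=0$.

The net $(g^\alpha)$ lies in the compact set $W-f$ and has no cluster point other than $0$. Thus it converges to $0$, and
$$
\|f^\alpha_k-f_k\|_1=2\int g^\alpha_kd\mu-\int(f^\alpha_k-f_k)d\mu\to0.
$$
This holds for each $k$, whence $f\in\D$.
\end{proof}

\begin{rem}
That extremality turns weak convergence into strong convergence is an idea of Olech and Visintin; see \cite{ba91,rz89,vi84}, where extremality is imposed pointwise. Here it is imposed in the function space, where pasting is all that is needed. The change of sign at an extreme point of a level set is familiar from the bang-bang principle. It appears in the proof of \cite[Theorem 3.1]{sa17}, which, however, starts from the results of \cite{po08,sy08}.
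\end{rem}

\section{The Variational Problem}
\subsection{The Maximum Principle}
Let $X$ be a separable metrizable space and $C\subset Z$. We label the hypotheses as in \cite{sa19}.
\begin{description}
\item[$\mathbf{(H_1)}$] $\varphi:T\times X\to\R$ is measurable in $t\in T$ and continuous in $a\in X$.
\item[$\mathbf{(H_2)}$] $\Phi:T\times X\to Z$ is measurable in $t\in T$ and continuous in $a\in X$.
\item[$\mathbf{(H_3)}$] The sets $U(t)\subset X$ are nonempty, and $\gph U\in\Sigma\otimes\mathrm{Borel}(X)$.
\end{description}
In the Gelfand case, $\mathrm{(H_2)}$ may be read in either the norm or the weak$^*$ topology. From $\mathrm{(H_1)}$ and $\mathrm{(H_2)}$ we use only that $\varphi$ and all $\langle p,\Phi\rangle$ are jointly measurable \cite[Lemma 4.51]{ab06}. The selection property used tacitly in \cite{sa19} is the following.
\begin{description}
\item[$\mathbf{(MS)}$] If $G\in\Sigma\otimes\mathrm{Borel}(X)$ and $G\subset\gph U$, then the projection $T_G$ of $G$ on $T$ is measurable, and $G$ contains the graph of a measurable function $T_G\to X$.
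\end{description}
It is automatic when $X$ is Suslin, and in particular when $X$ is Polish \cite[Theorems III.22 and III.23]{cv77}. For general $X$ it holds when $U$ is measurable with compact values, as one sees by passing to the completion of $X$.

Put $F=(\varphi,\Phi)$ and $\Gamma(t)=F(t,U(t))$. A \textit{control} is a measurable $u:T\to X$ with $u(t)\in U(t)$ a.e. We write $F_u(t)=F(t,u(t))$, and likewise $\varphi_u$ and $\Phi_u$. A control is \textit{admissible} if $F_u$ is integrable. Pasting two admissible controls along a measurable set gives another one. Let $\U$ be the set of admissible $u$ with $\int\Phi_ud\mu\in C$. A \textit{solution} to \eqref{P} is a minimizer of $\int\varphi_ud\mu$ over $\U$.

Every measurable selector $z$ of $\Phi(\cdot,U(\cdot))$ equals $\Phi_v$ a.e.\ for some control $v$: apply (MS) to the subset of $\gph U$ defined by the countably many equations $\langle p_k,\Phi(t,a)-z(t)\rangle=0$. The same is true for $F$, so the \textit{attainable set} is
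$$
I:=\Big\{\int F_vd\mu\ \Big|\ \text{$v$ is admissible}\Big\}=\int\Gamma d\mu.
$$
The \textit{maximum principle} for $u$ with multiplier $p\in P$ reads
\begin{equation}
\label{mp}
\langle p,\Phi_u(t)\rangle-\varphi_u(t)=\sup_{a\in U(t)}\{\langle p,\Phi(t,a)\rangle-\varphi(t,a)\}\quad\text{a.e.\ $t\in T$}.
\tag{$\mathrm{MP}$}
\end{equation}
For $z\in C$, let $N_C(z)=\{p\in P\mid\langle p,c-z\rangle\le0\text{ for all }c\in C\}$. The constraint qualification is:
\begin{description}
\item[$\mathbf{(H_4)}$] $\inte I$ meets $\R\times C$, or $\int\Phi(t,U(t))d\mu$ meets $\inte C$.
\end{description}

\begin{thm}[{\cite[Theorems 3.2 and 3.6]{sa19}}]
\label{thm1}
Suppose that $(T,\Sigma,\mu)$ is saturated, $C$ is convex, and $\mathrm{(H_1)}$--$\mathrm{(H_4)}$ and $\mathrm{(MS)}$ hold. Then $u\in\U$ solves \eqref{P} if and only if it satisfies \eqref{mp} for some $p$ with $-p\in N_C(\int\Phi_ud\mu)$.
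\end{thm}

\begin{proof}
Write $(r_0,z_0)=\int F_ud\mu$. If such a $p$ exists, then for all $v\in\U$,
$$
\int\varphi_vd\mu-r_0\ge\Big\langle p,\int\Phi_vd\mu-z_0\Big\rangle\ge0,
$$
so $u$ is a solution. Conversely, let $u$ be a solution and put
$$
Q=[0,\infty)\times(-C),\qquad K=I+Q.
$$
Optimality says that $(r,0)\in K$ implies $r\ge r_0$. In particular, $(r_0,0)\notin\inte K$.

On the other hand, $(r_1,0)\in\inte K$ for some $r_1$. This is immediate under the first alternative of $\mathrm{(H_4)}$. Under the second, there is a control $v$ with $\int\Phi_vd\mu\in\inte C$. Replacing $v$ by $u$ on $\{|\varphi_v|>n\}$ for large $n$ preserves this inclusion and makes $v$ admissible. Then $r_1=\int\varphi_vd\mu+1$ will do.

The set $I$ is convex. Indeed, given admissible $v,w$ and $\lambda\in[0,1]$, apply Lemma \ref{cvx} to the coordinates of $F_w-F_v$ along a norming sequence. This gives $A\in\Sigma$ such that the control equal to $w$ on $A$ and to $v$ elsewhere attains $\lambda\int F_wd\mu+(1-\lambda)\int F_vd\mu$. Thus $K$ is convex, and
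\begin{equation}
\label{eq1}
\text{$\inte K$ is convex and dense in $K$.}
\end{equation}
By the Hahn--Banach theorem, there is $(\beta,p)\in\R\times P$ with $\beta r-\langle p,z\rangle>\beta r_0$ for all $(r,z)\in\inte K$. Evaluating at $(r_1,0)$, where $r_1\ge r_0$, shows that $\beta>0$, so we may take $\beta=1$. By density,
\begin{equation}
\label{eq2}
\int\varphi_vd\mu-\Big\langle p,\int\Phi_vd\mu-c\Big\rangle\ge r_0\quad\text{for all admissible $v$ and all $c\in C$}.
\end{equation}
The choice $v=u$ gives $-p\in N_C(z_0)$. The choice $c=z_0$ shows that $u$ maximizes $\int h(t,v(t))d\mu$ over admissible $v$, where $h=\langle p,\Phi\rangle-\varphi$.

Finally, let $G=\{(t,a)\in\gph U\mid h(t,a)>h(t,u(t))\}$ and take $v:T_G\to X$ from (MS). If $\mu(T_G)>0$, then $\|F_v\|$ is bounded on a subset of $T_G$ of positive measure. Switching from $u$ to $v$ there gives an admissible control with a larger integral of $h$, which is impossible. So $\mu(T_G)=0$, and this is \eqref{mp}.
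\end{proof}

\subsection{Existence and the Necessity of Saturation}
For existence, $\mathrm{(H_4)}$ is replaced by feasibility and compactness.
\begin{description}
\item[$\mathbf{(H_4')}$] $\int\Phi(t,U(t))d\mu$ meets $C$.
\item[$\mathbf{(H_5)}$] The sets $\Gamma(t)$ are weakly compact, and there is $\rho\in L^1(\mu)$ with $\sup_{y\in\Gamma(t)}\|y\|\le\rho(t)$ a.e.
\end{description}

\begin{thm}[{\cite[Theorems 3.3 and 3.7]{sa19}}]
\label{thm2}
Consider the data $(\varphi,\Phi,U,C)$ for which $C$ is weakly closed and $\mathrm{(H_1)}$--$\mathrm{(H_3)}$, $\mathrm{(H_4')}$, $\mathrm{(H_5)}$, and $\mathrm{(MS)}$ hold.
\begin{enumerate}[\rm(i)]
\item If $(T,\Sigma,\mu)$ is saturated, then \eqref{P} has a solution for all such data.
\item If $(T,\Sigma,\mu)$ is nonatomic but not saturated, $E$ is infinite dimensional, and $X$ has at least three points, then \eqref{P} has no solution for some such data.
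\end{enumerate}
\end{thm}

In \cite{sa19}, part (ii) is stated for uncountable compact Polish $X$.

\begin{proof}
(i) By $\mathrm{(H_5)}$ every control is admissible, so $I\cap(\R\times C)$ is nonempty by $\mathrm{(H_4')}$. We show that $I$ is weakly compact. The first coordinate then attains its minimum on $I\cap(\R\times C)$, which is the assertion.

Let $q=(q_k)$ be any sequence in the unit ball of $\R\times P$, regarded as a weakly continuous map $\R\times Z\to\R^\N$. The set
$$
\D=\{q\circ F_v\mid\text{$v$ is a control}\}\subset L
$$
is decomposable and bounded by $\rho$ in each coordinate. It is also closed in the product of the norm topologies. Indeed, a point $f$ of its closure is, by a diagonal argument, the coordinatewise a.e.\ limit of a sequence in $\D$. Hence $f(t)$ lies in the compact set $q(\Gamma(t))$ a.e., and (MS) applied to $\{(t,a)\in\gph U\mid q(F(t,a))=f(t)\}$ gives $f\in\D$. By Lemma \ref{cpt}, $q(I)$ is compact. Equivalently, $I$ is compact in the coarsest topology $\sigma_q$ on $I$ that makes every $q_k$ continuous.

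Now let $q$ be norming, so that $\sigma_q$ is Hausdorff. Adjoin to $q$ any further element of the unit ball of $\R\times P$. By the preceding paragraph the resulting finer topology on $I$ is still compact, so it equals $\sigma_q$. Thus every element of $\R\times P$ is $\sigma_q$-continuous on $I$. The compact topology $\sigma_q$ is therefore the weak topology of $I$.

(ii) Take $S\in\Sigma$ of positive measure with $L^1(S)$ separable, and measurable sets $A_1,A_2,\ldots\subset S$ whose indicators are $L^1$-dense among the indicators of measurable subsets of $S$. Since $Z$ is infinite dimensional, we can choose inductively $e_k\in Z$ and $e_k'\in P$, $k\ge0$, with $\langle e_j',e_k\rangle=\delta_{jk}$ and $\|e_k\|=2^{-k}$. Pick distinct points $a_{-1},a_0,a_1\in X$ and a continuous $\psi:X\to\R$ with $\psi(a_i)=i$. Define
\begin{gather*}
U(t)=\{a_{-1},a_0,a_1\},\qquad\varphi(t,a)=1-\psi(a)^2,\\
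\Phi(t,a)=\varphi(t,a)e_0+\psi(a)\sum_{k\ge1}1_{A_k}(t)e_k,\\
C=\{z\in Z\mid|\langle e_k',z\rangle|\le k\langle e_0',z\rangle\text{ for all }k\ge1\}.
\end{gather*}
The series converges uniformly in norm, $U$ is constant and finite, and $C$ is weakly closed. So all the hypotheses hold, provided that the problem is feasible. In terms of $s=\psi\circ u:T\to\{-1,0,1\}$, the problem is to
$$
\text{minimize }\mu\{s=0\}\quad\text{subject to}\quad\Big|\int_{A_k}sd\mu\Big|\le k\,\mu\{s=0\}\text{ for all }k\ge1.
$$

Let $B$ be any set of positive measure, and choose $n$ with $n\mu(B)\ge\mu(T)$. Put $s=0$ on $B$. Split each cell of the partition of $T\setminus B$ generated by $A_1,\dots,A_n$ into two parts of equal measure, and put $s=1$ on one and $s=-1$ on the other. The integrals with $k\le n$ vanish, and the constraints with $k>n$ hold trivially. So $s$ is feasible with cost $\mu(B)$, and by nonatomicity the infimum is $0$. A feasible $s$ of cost $0$ would have $\int_{A_k}sd\mu=0$ for all $k$. By density it would vanish a.e.\ on $S$, and its cost would be at least $\mu(S)>0$. Hence the infimum is not attained.
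\end{proof}

\subsection{The Role of the Hypotheses}
The proof of the main result is now complete, and it does not depend on this subsection. We first show that (MS) cannot be dropped from Theorem \ref{thm1} or Theorem \ref{thm2}(i).

\begin{exmp}
\label{ex}
Let $T=[0,1]\times\{0,1\}^{\omega_1}$, with points $t=(\xi,\omega)$, carry the completed product of Lebesgue measure and fair coins. This space is saturated, since each measurable set is independent of all but countably many of the coins. Let $B\subset[0,1]$ be a Bernstein set, so that $B$ and $B'=[0,1]\setminus B$ both have inner measure zero. For $J=\{5\}$ or $J=(4,5]$, let $X=B\cup(B'+2)\cup J\subset\R$ and
$$
U(t)=J\cup(X\cap\{\xi,\xi+2\}),\quad\varphi(t,a)=\max\{a-4,0\},\quad\Phi=0,\quad C=Z.
$$
Then $\mathrm{(H_1)}$--$\mathrm{(H_4)}$ and $\mathrm{(H_4')}$ hold, and each $U(t)$ contains exactly one action of cost $0$. For any control $u$, however, the measurable sets $\{u\le1\}$ and $\{2\le u\le3\}$ lie over $B$ and $B'$ respectively, up to null sets. They are null by the Fubini theorem, so $u(t)\in J$ a.e. If $J=\{5\}$, then $u\equiv5$ is a solution that violates \eqref{mp} for every $p$. If $J=(4,5]$, then $\Gamma(t)=[0,1]\times\{0\}$ satisfies $\mathrm{(H_5)}$, but the infimum $0$ is not attained.
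\end{exmp}

In contrast, saturation can be dropped from Theorem \ref{thm1} in the Bochner case. The proof combines Uhl's approximate convexity argument \cite{uh69} with the iteration used for the open mapping theorem. For a related use of approximate convexity in Lagrangian duality, see \cite{kp22}.

\begin{prop}
In the Bochner case, Theorem \ref{thm1} holds on every nonatomic complete finite measure space.
\end{prop}

\begin{proof}
Saturation was used only for \eqref{eq1}. It suffices to find an open convex set $O\subset K$ that is dense in $K$, for then $O\subset\inte K\subset\inte\overline O=O$.

If $g$ is Bochner integrable and $0<\lambda<1$, then $\lambda\int gd\mu$ is a limit of integrals $\int_Agd\mu$: approximate $g$ by a simple function and take the fraction $\lambda$ of each level set. Let $\mathcal V_n$ be the set of controls $v$ with $\|F_v\|_1<n$, and let $I_n\subset I$ be the set that they attain. For $v,w\in\mathcal V_n$, take
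$$
g=(F_w-F_v,\ \|F_w\|-\|F_v\|,\ 1+\|F_w-F_v\|)
$$
and switch from $v$ to $w$ on $A$. We obtain $v'\in\mathcal V_n$ such that $\int F_{v'}d\mu$ is as close as we wish to $(1-\lambda)\int F_vd\mu+\lambda\int F_wd\mu$, and
\begin{equation}
\label{eq3}
\mu\{v'\ne v\}+\|F_{v'}-F_v\|_1\le\lambda(\mu(T)+2n).
\end{equation}
In particular, $\overline{I_n}$ and $\overline I$ are convex. If $\inte C\ne\emptyset$, we can therefore take $O=I+\inte Q=\overline I+\inte Q$.

Otherwise $\inte I\ne\emptyset$ by $\mathrm{(H_4)}$. By the Baire theorem, the increasing open convex sets $O_n=\inte\overline{I_n}$ are eventually nonempty, and hence dense in $\overline{I_n}$. We can take $O=(\bigcup_nO_n)+Q$ once we know that $O_n\subset I$.

Suppose that $\overline{I_n}$ contains the open ball of radius $\delta$ about $y$. We construct $v_j\in\mathcal V_n$, $j\ge0$, whose errors $d_j=\int F_{v_j}d\mu-y$ satisfy $\|d_j\|<2^{-j}\delta$. Such a $v_0$ exists because $y\in\overline{I_n}$. Given $v_j$, the point $y-2^jd_j$ lies in $\overline{I_n}$, and
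$$
(1-\lambda)(y+d_j)+\lambda(y-2^jd_j)=y\quad\text{for }\lambda=1/(1+2^j).
$$
So $v_{j+1}$ can be obtained as above from $v_j$ and a control $w\in\mathcal V_n$ with $\int F_wd\mu$ close enough to $y-2^jd_j$. The bounds \eqref{eq3} are summable in $j$. By the Borel--Cantelli lemma, $v_j(t)$ is eventually constant for a.e.\ $t$. The limit $v$ is a control, and $F_{v_j}\to F_v$ in $L^1$. Thus $y=\int F_vd\mu\in I$.
\end{proof}

\end{document}
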